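\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\ELI}{\ensuremath{\mathcal{ELI}}}
\newcommand{\ELIu}{\ensuremath{\mathcal{ELI}^u_\bot}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Emc}{\mathcal{E}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\Qmc}{\mathcal{Q}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\app}{\mathsf{app}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Short Proof for the Complexity of\\ Ontology Relaxing Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
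\maketitle

\begin{abstract}
Haga, Lutz, Sabellek, and Wolter approximate an ontology-mediated query by replacing its \ALC{} or \ALCI{} ontology with all its consequences in a Horn language. That language is either \ELIu{} or the class of frontier-one TGDs with bodies of treewidth $(\ell,k)$ and heads of treewidth $(1,k')$, for fixed $\ell<k$ and $k'$. They show that evaluating unions of conjunctive queries is then \textsc{ExpTime}-complete in combined complexity, \textsc{PTime}-complete in data complexity, and fixed-parameter tractable for queries of bounded treewidth. For \ELIu{} and unary or Boolean tree queries, it takes linear time in the data. We give a short proof of these results. A contraction argument shows that one round of the chase suffices, and local consistency determines what this round derives. Unravelings, compactness, and tree automata are not needed.
\end{abstract}

\section{Introduction}

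Answering conjunctive queries under \ALCI{} ontologies is \textsc{coNP}-complete in data complexity and \textsc{2ExpTime}-complete in combined complexity. Haga, Lutz, Sabellek, and Wolter \cite{HLSW} showed that both complexities drop, to \textsc{PTime} and \textsc{ExpTime}, if one keeps only those consequences of the ontology that can be written in a suitable Horn language. They call this ontology relaxing approximation. Their main result on it comes in two versions: Theorem~1 of \cite{HLSW} for the description logic \ELIu, and Theorem~4 for frontier-one tuple-generating dependencies (TGDs) with bodies of treewidth $(\ell,k)$ and heads of treewidth $(1,k')$. The purpose of this paper is to reprove both versions in full by a simpler argument. We do not treat the other forms of approximation in \cite{HLSW}.

The difficulty is that an ontology has infinitely many Horn consequences. The original proofs exchange the infinite ontology for an infinite database, an unraveling of the input, using unraveling tolerance and compactness. They then decide entailment on the unraveling. For \ELIu{} this is done by an encoding into propositional Horn logic. For TGDs, models and query matches are encoded in labeled trees, and four two-way alternating parity automata are intersected.

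We use instead that the Horn consequences are closed under composition. In Section~\ref{sec:approx}, we show that everything the chase attaches to a constant follows from a \emph{single} rule whose body holds in the input database. The proof contracts edges in rule bodies and is the same for both languages. It leaves one question: given a head, is there a body that implies it and holds at a given constant?

In Section~\ref{sec:eli}, we answer this question for \ELIu{} by arc consistency. The deletion steps build the required body, and a surviving type that violates the head shows that there is none. In Section~\ref{sec:tgd}, the same argument handles TGDs, with sets of at most $k$ constants in place of single constants. The additional ingredients are a normal form and a gluing lemma for types. The resulting test is at once polynomial in the data and single exponential in the ontology and the head.

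\medskip
{\bf Related work.}
The only earlier proofs of the two theorems that we know are those in \cite{HLSW}. We retain their lower bound arguments and their final step of evaluating the query on a finite part of the chase, for which see also \cite{BOSX}. Rule composition and one-round chases are studied for general existential rules in \cite{BMT}. Type elimination is due to Pratt \cite{Pratt}, and the use of types as a constraint satisfaction template comes from \cite{LW,BCLW}. The correspondence between local consistency and obstructions of bounded treewidth goes back to Feder and Vardi \cite{FV}, who also split rules into biconnected parts using fresh unary symbols. It was extended to forbidden pattern problems in \cite{BD,FKL}. Types that record partial query matches are a familiar device. In particular, \cite{HLSW} combines them with local consistency in a double exponential algorithm for database relaxing approximation. Our contribution is the contraction argument, together with the observation that these elementary tools then give the optimal bounds.

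\section{Preliminaries}

{\bf Description Logics and Queries.}
We use the standard syntax and semantics of \ALC, \ALCI, and \ELI{} \cite{BHLS}. A \emph{role} is a role name or its inverse, and $r^-(a,b)$ stands for $r(b,a)$. The logic \ELIu{} adds to \ELI{} the universal role $u$ and concept inclusions (CIs) $C\sqsubseteq\bot$. A \emph{database} $\Dmc$ is a finite set of facts $A(a)$, $r(a,b)$, and $\top(a)$, and $\adom(\Dmc)$ is its set of constants, also called elements. We take $\top(a)$ to be present for every element $a$. An \emph{interpretation} is a non-empty, possibly infinite set of facts. Input databases are assumed non-empty; an empty one can be replaced by $\{\top(a)\}$.

An \emph{ontology-mediated query (OMQ)} $Q=(\Omc,\Sigma,q)$ consists of an ontology $\Omc$, a union of conjunctive queries (UCQ) $q$, and a set $\Sigma$ of symbols from $\Omc$ and $q$ that databases may use. We write $\Dmc,\Omc\models q(\bar a)$ if $q(\bar a)$ holds in every model of $\Omc$ that contains $\Dmc$. The OMQs with ontology in $\Lmc$ and query in $\Qmc$ form the language $(\Lmc,\Qmc)$. Besides conjunctive queries (CQs) and UCQs, we consider \emph{AQs} $A(x)$ and \emph{bELIQs}, which are the queries $C(x)$ and $\exists x\,C(x)$ for \ELI-concepts $C$. Size is denoted by $\|\cdot\|$, and running times refer to random access machines. For fixed-parameter tractability (FPT), the parameter is $\|Q\|$.

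\smallskip
{\bf Treewidth.}
A \emph{tree decomposition} of a database assigns a \emph{bag} $B_v$ of elements to each node $v$ of a tree. The elements of each fact must lie in a common bag, and the nodes whose bags contain a given element must be connected. The database has \emph{treewidth $(\ell,k)$} if this can be done with bags of size at most $k$ such that adjacent bags share at most $\ell$ elements. Treewidth $(1,k)$ means that all blocks (biconnected components) have at most $k$ elements, and then the blocks yield a decomposition in polynomial time. A database is a \emph{forest} if the multigraph with one edge per binary fact is acyclic, where loops and parallel edges count as cycles.

The classes $\mathrm{CQ}^{\mathrm{tw}}_p$ and $\mathrm{UCQ}^{\mathrm{tw}}_p$ require that each CQ, restricted to its quantified variables, has treewidth $(p,p+1)$. For fixed $p$ and such $q$, one can decide $\Dmc\models q(\bar a)$ in time polynomial in $\|\Dmc\|+\|q\|$ \cite{DP,Freuder}.

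To \emph{glue} two disjoint databases is to take their union and identify an element of one with an element of the other. To \emph{contract} a set of facts is to delete them and identify any two elements that occurred together in one of them. Elements are kept even if they become isolated. The routine proofs of the two lemmas in this section are in the appendix.

\begin{lemma}\label{lem:closure}
The class of forests and, for $\ell,k\geq1$, the class of databases of treewidth $(\ell,k)$ are closed under subdatabases, disjoint union, gluing, and contraction.
\end{lemma}

{\bf Tuple-Generating Dependencies.}
We view a database $\beta$ with a distinguished element, its \emph{root}, as a unary CQ. Thus $\Imc\models\beta(d)$ if some homomorphism from $\beta$ to $\Imc$ maps the root to $d$. A \emph{rule} $\beta\to P$ is the sentence $\forall x\,(\beta(x)\to P(x))$, where $\beta$ is a rooted database and $P$ is a rooted database or $\bot$. Neither has to be connected. Up to equivalence, rules are the frontier-one TGDs, an empty frontier being expressed by an isolated root.

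The rule \emph{applies} to a database $\Emc$ at $d$ if $\Emc\models\beta(d)$. If $P\neq\bot$, applying it glues a fresh copy of $P$ by its root to $d$. We recall the basic property of the chase.

\begin{lemma}\label{lem:chase}
Let $R$ be a finite set of rules and $q$ a UCQ. Then $\Dmc,R\models q(\bar a)$ iff finitely many applications of rules from $R$ turn $\Dmc$ into a database that satisfies $q(\bar a)$ or to which some $\beta\to\bot$ from $R$ applies.
\end{lemma}

\section{OMQ Approximation}\label{sec:approx}

We consider two target languages $\Lmc'$. Each is given by a class of \emph{bodies} and a class of \emph{heads}, with arbitrary choice of root, and consists of the rules $\beta\to P$ and $\beta\to\bot$ with $\beta$ a body and $P$ a head.
\begin{itemize}
\item For \ELIu, bodies and heads are the forests. These correspond to the $\bot$-free concepts, with $\exists u$ starting a new component.
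\item For \emph{$\ell,k,1,k'$-TGDs}, bodies have treewidth $(\ell,k)$ and heads have treewidth $(1,k')$.
\end{itemize}
Let $Q=(\Omc,\Sigma,q)$ and let $\Dmc$ be a $\Sigma$-database. Following \cite{HLSW}, $\app_{\Lmc'}(Q,\Dmc)$ is the set of tuples $\bar a$ over $\adom(\Dmc)$ such that $\Dmc,R\models q(\bar a)$ for some finite $R\subseteq\Lmc'$ with $\Omc\models R$. \emph{$\Lmc'$-ontology relaxing OMQ evaluation} is the problem of deciding membership in this set, given $Q$, $\Dmc$, and $\bar a$.

Call a rule \emph{valid} if it is in $\Lmc'$ and follows from $\Omc$. For a head $P$ and $a\in\adom(\Dmc)$, write
\[
\Dmc\vdash P(a)\quad\text{if some valid rule }\beta\to P\text{ applies to }\Dmc\text{ at }a.
\]
Likewise, $\Dmc\vdash\bot$ if some valid rule $\beta\to\bot$ applies to $\Dmc$. In that case $\Dmc\vdash P(a)$ for all $P$ and $a$, since we may give $\beta$ a new isolated root.

A head is \emph{small} if it has at most $\|q\|+1$ elements and, apart from $\top$-facts, at most $\|q\|$ facts, all using symbols from $q$. Up to isomorphism, there are $2^{O(\|q\|\log\|q\|)}$ small heads. Let $\Dmc'$ be obtained from $\Dmc$ by gluing a copy of $P$ to $a$ for every small head $P$ and every $a$ with $\Dmc\vdash P(a)$. This section proves that $\Dmc'$ is all we need.

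\begin{prop}\label{prop:round}
For both target languages, $\bar a\in\app_{\Lmc'}(Q,\Dmc)$ iff $\Dmc\vdash\bot$ or $\Dmc'\models q(\bar a)$.
\end{prop}

An \emph{expansion} is a database $\Dmc\cup\bigcup_{a\in\adom(\Dmc)}P_a$, where each $P_a$ is a head with root $a$ such that $\Dmc\vdash P_a(a)$, and the $P_a$ have pairwise disjoint sets of elements. Taking $P_a=\{\top(a)\}$ shows that $\Dmc$ is an expansion. The key observation is that the chase produces only expansions.

\begin{lemma}\label{lem:expand}
Suppose that a valid rule $\gamma\to P$ applies to an expansion $\Emc$. If $P=\bot$, then $\Dmc\vdash\bot$. Otherwise, the result of the application is an expansion, in which the copy of $P$ has been added to one of the $P_a$.
\end{lemma}

\begin{proof}
Let $h:\gamma\to\Emc$ be the homomorphism, let $x$ be the root of $\gamma$, and let $h(x)$ lie in $P_a$. For each $b\in\adom(\Dmc)$, fix a body $\beta_b$ that witnesses $\Dmc\vdash P_b(b)$.

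Contract the facts of $\gamma$ that $h$ does not map into $\Dmc$, and write $[y]$ for the element that $y$ becomes. Each contracted fact is mapped into a single $P_b$. So $h$ maps all elements merged into $[y]$ to the same $P_b$, and we denote this $b$ by $b[y]$. Glue a copy of $\beta_{b[y]}$ by its root to each $[y]$. By Lemma~\ref{lem:closure}, the result is a body $\beta$, which we root at $[x]$. If $y$ occurs in an uncontracted fact, then $h(y)=b[y]$. Hence $[y]\mapsto b[y]$ extends to a homomorphism from $\beta$ to $\Dmc$, and $\Dmc\models\beta(a)$.

Now let $g$ be a homomorphism from $\beta$ to a model $\Imc$ of $\Omc$. As the rules $\beta_b\to P_b$ are valid, we can choose for each $[y]$ a homomorphism $g_{[y]}:P_{b[y]}\to\Imc$ that maps the root to $g([y])$. Then
\[
y\mapsto g_{[y]}(h(y))
\]
is a homomorphism from $\gamma$ to $\Imc$. Indeed, on a contracted fact it is $h$ followed by a single $g_{[y]}$, and on an uncontracted fact it is $y\mapsto g([y])$.

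If $P=\bot$, it follows that no such $g$ exists, so $\beta$ witnesses $\Dmc\vdash\bot$. Otherwise, $P$ holds in $\Imc$ at $g_{[x]}(h(x))$. Thus $g_{[x]}$ extends to the head $P'_a$ obtained from $P_a$ by gluing $P$ to $h(x)$, and $\beta$ witnesses $\Dmc\vdash P'_a(a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
The `if' direction holds by Lemma~\ref{lem:chase}, since $\Dmc'$ arises by applying valid rules. Conversely, let $\bar a\in\app_{\Lmc'}(Q,\Dmc)$ and $\Dmc\nvdash\bot$. By Lemmas~\ref{lem:chase} and~\ref{lem:expand}, $q(\bar a)$ has a match in an expansion. Keep of each $P_a$ only the root and the facts used by this match. What remains is a small head $P'_a$ with $\Dmc\vdash P'_a(a)$, so the match is also present in $\Dmc'$.
\end{proof}

The upper bounds now reduce to the following condition.
\begin{itemize}
\item[$(*)$] Both $\Dmc\vdash\bot$ and $\Dmc\vdash P(a)$ can be decided in time $2^{\poly(\|Q\|+\|P\|)}\cdot\poly(\|\Dmc\|)$.
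\end{itemize}
Under $(*)$, we can construct $\Dmc'$ in time $2^{\poly(\|Q\|)}\cdot\poly(\|\Dmc\|)$. Trying all of the at most $|\adom(\Dmc')|^{\|q\|}$ variable assignments then gives \textsc{ExpTime} in combined complexity and \textsc{PTime} in data complexity. If $q\in\mathrm{UCQ}^{\mathrm{tw}}_p$ for fixed $p$, evaluation on $\Dmc'$ takes polynomial time, and the total time remains $2^{\poly(\|Q\|)}\cdot\poly(\|\Dmc\|)$.

\section{\ELIu-Ontology Relaxing Approximation}\label{sec:eli}

In this section, bodies and heads are forests. We prove Theorem~1 of \cite{HLSW}.

\begin{theorem}\label{thm:eli}
For $\Lmc\in\{\ALC,\ALCI\}$, \ELIu-ontology relaxing OMQ evaluation in $(\Lmc,\Qmc)$ has the following complexity.
\begin{enumerate}
\item For $\Qmc\in\{\mathrm{AQ},\mathrm{CQ},\mathrm{UCQ}\}$, it is \textsc{ExpTime}-complete in combined complexity and \textsc{PTime}-complete in data complexity.
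\item For $\Qmc\in\{\mathrm{CQ}^{\mathrm{tw}}_p,\mathrm{UCQ}^{\mathrm{tw}}_p\}$ with $p\geq1$ fixed, it is FPT with running time $2^{\poly(\|Q\|)}\cdot\poly(\|\Dmc\|)$.
\item For $\Qmc=\mathrm{bELIQ}$, it can be solved in time $2^{O(\|Q\|)}\cdot\|\Dmc\|$.
\end{enumerate}
\end{theorem}

We first decide $\Dmc\vdash C(a)$ for an \ELI-concept $C$, using the usual interpretation built from types. Let $n=\|\Omc\|+\|C\|$, and let $\cl$ be the set of subconcepts of $\Omc$ and $C$. Take as elements all $t\subseteq\cl$ that respect the Boolean connectives and the CIs of $\Omc$. Let $A(t)$ hold if $A\in t$ or $A\notin\cl$. Let $r(t,t')$ hold if
\begin{itemize}
\item $E\in t'$ implies $\exists r.E\in t$, for all $\exists r.E\in\cl$, and
\item $E\in t$ implies $\exists r^-.E\in t'$, for all $\exists r^-.E\in\cl$.
\end{itemize}
Repeatedly delete any $t$ that contains some $\exists r.E$, with $r$ a role, but has no $r$-successor containing $E$. This takes time $2^{O(n)}$. Call the result $\Tmc$.

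By induction on $E\in\cl$, we have $t\in E^\Tmc$ iff $E\in t$. So $\Tmc$ is empty or a model of $\Omc$. For every model $\Imc$ of $\Omc$, the sets $\tp_\Imc(d)=\{E\in\cl\mid d\in E^\Imc\}$ supply each other with successors and are never deleted. Hence $\tp_\Imc$ is a homomorphism from $\Imc$ to $\Tmc$.

Now run arc consistency. For $a\in\adom(\Dmc)$, start with the set $T_a$ of elements of $\Tmc$ that satisfy all $A$ with $A(a)\in\Dmc$. Until nothing changes, pick $r(a,b)\in\Dmc$ with $r$ a role, and keep in $T_a$ only the elements that have an $r$-successor in $T_b$.

\begin{lemma}\label{lem:ac}
On termination, $\Dmc\vdash\bot$ iff some $T_b$ is empty. If none is empty, then $\Dmc\vdash C(a)$ iff every $t\in T_a$ contains $C$.
\end{lemma}

\begin{proof}
At all times there are \ELI-concepts $F_a$ with $\Dmc\models F_a(a)$ and $T_a=F_a^\Tmc$. Initially, $F_a$ is a conjunction of concept names, and a step replaces it by $F_a\sqcap\exists r.F_b$. If $d\in F_a^\Imc$ for a model $\Imc$ of $\Omc$, then $\tp_\Imc(d)\in T_a$. So $F_a\to\bot$ is valid if $T_a$ is empty, and $F_a\to C$ is valid if every $t\in T_a$ contains $C$.

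Conversely, assume that no $T_b$ is empty, and let $t\in T_a$. Let $h$ be a homomorphism from a forest $\beta$ to $\Dmc$ that maps the root to $a$. Walking outwards through each component of $\beta$, we can choose for every $y$ an image in $T_{h(y)}$ so as to obtain a homomorphism from $\beta$ to $\Tmc$ that maps the root to $t$. As $\Tmc$ is a model of $\Omc$, the rule $\beta\to\bot$ is not valid, and neither is $\beta\to C$ if $C\notin t$.
\end{proof}

Each $T_b$ shrinks at most $2^{O(n)}$ times, and the facts containing $b$ have to be revisited only then. The running time is therefore $2^{O(n)}\cdot\|\Dmc\|$. It matters that $C$ is inspected only after termination.

\begin{exmp}
Let $\Omc=\{\top\sqsubseteq A\sqcup\forall r.A\}$, $\Dmc=\{r(a,a)\}$, and $C=A$. Every element of $\Tmc$ has an $r$-successor and an $r$-predecessor, including the one without $A$. So $\Dmc\nvdash A(a)$, although $\Dmc,\Omc\models A(a)$. Discarding the elements that contain $A$ beforehand would have emptied $T_a$.
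\end{exmp}

\begin{proof}[Proof of Theorem~\ref{thm:eli}]
A rule $\beta\to\exists u.C$ follows from $\Omc$ iff $\beta\to\bot$ follows from $\Omc\cup\{C\sqsubseteq\bot\}$. So Lemma~\ref{lem:ac} also handles heads $\exists u.C$, within the same time bound.

For Point~3, view the bELIQ $q$ as the head $C$ or $\exists u.C$. Let $a$ be the candidate answer, or any constant of $\Dmc$ if $q$ is Boolean. If $q(a)$ holds in an expansion, then the valid rule $q\to q$ applies at $a$, and Lemma~\ref{lem:expand} gives $\Dmc\vdash q(a)$. By Lemmas~\ref{lem:chase} and~\ref{lem:expand}, the input is thus a `yes'-instance iff $\Dmc\vdash q(a)$. One run of arc consistency decides this.

For Points~1 and~2, every head is a conjunction of concepts $C$ and $\exists u.C$ with $C$ in \ELI. Since bodies can be glued at their roots, $\Dmc\vdash P(a)$ holds iff it holds for each conjunct of $P$. This establishes $(*)$ and the upper bounds.

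For \textsc{ExpTime}-hardness, recall that it is \textsc{ExpTime}-hard to decide $\Omc\models A\sqsubseteq B$, given an \ALC-ontology $\Omc$ and concept names $A,B$ from it \cite{BHLS}. This holds iff $a$ is an approximate answer to $(\Omc,\{A\},B(x))$ on $\{A(a)\}$, because $A\sqsubseteq B$ belongs to the target language and approximate answers are certain answers.

For \textsc{PTime}-hardness, take $\Omc=\{\exists r.A\sqcap\exists s.A\sqsubseteq A\}$ and $q=A(x)$. This ontology belongs to the target language, so the approximation is exact. Encode a monotone circuit by $A(g)$ for true inputs $g$, by $r(g,g_1),s(g,g_2)$ for gates $g=g_1\wedge g_2$, and by $r(g,g_i),s(g,g_i)$, $i=1,2$, for gates $g=g_1\vee g_2$. The answers are the gates that evaluate to true, and monotone circuit evaluation is \textsc{PTime}-hard \cite{Gold}.
\end{proof}

\section{TGD-Ontology Relaxing Approximation}\label{sec:tgd}

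Now bodies have treewidth $(\ell,k)$ and heads have treewidth $(1,k')$. We prove Theorem~4 of \cite{HLSW}, with an explicit running time in Point~2.

\begin{theorem}\label{thm:tgd}
Fix $\ell,k,k'\geq1$ with $\ell<k$. For $\Lmc\in\{\ALC,\ALCI\}$, $\ell,k,1,k'$-TGD-ontology relaxing OMQ evaluation in $(\Lmc,\Qmc)$ has the following complexity.
\begin{enumerate}
\item For $\Qmc\in\{\mathrm{AQ},\mathrm{CQ},\mathrm{UCQ}\}$, it is \textsc{ExpTime}-complete in combined complexity and \textsc{PTime}-complete in data complexity.
\item For $\Qmc\in\{\mathrm{CQ}^{\mathrm{tw}}_p,\mathrm{UCQ}^{\mathrm{tw}}_p\}$ with $p\geq1$ fixed, it is FPT with running time $2^{\poly(\|Q\|)}\cdot\poly(\|\Dmc\|)$.
\end{enumerate}
\end{theorem}

The two reductions of Section~\ref{sec:eli} apply unchanged, so only $(*)$ has to be shown. For a concept name $A$ that does not occur in $Q$, we have $\Dmc\vdash\bot$ iff $\Dmc\vdash A(a)$. It is thus enough to decide $\Dmc\vdash P(a)$. Put $n=\|Q\|+\|P\|$ and $w=\max(k',2)$.

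\smallskip
{\bf Normal form.}
We first cut $\Omc$ and $P$ into pieces with boundedly many variables. A \emph{theory} consists of Boolean CIs (those without quantifiers), \emph{demands} $A\sqsubseteq\exists r.A'$ with $A,A'$ concept names, and \emph{patterns}, which are Boolean CQs with at most $w$ variables. A model of a theory satisfies its CIs and demands, and none of its patterns.

\begin{lemma}\label{lem:normal}
One can compute in polynomial time a theory $\Theta$ with $O(n)$ symbols and patterns, and a concept name $N$, such that for all rooted $\Sigma$-databases $\beta$, we have $\Omc\not\models\beta\to P$ iff some homomorphism from $\beta$ to a model of $\Theta$ maps the root to an instance of $N$.
\end{lemma}

\begin{proof}
An implication $\varphi\to A(x)$, with $\varphi$ a conjunction of atoms in at most $w$ variables including $x$, can be expressed by the pattern $\varphi\wedge\bar A(x)$ and Boolean CIs stating $\bar A\equiv\neg A$, where $\bar A$ is fresh.

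For each subconcept $E$ of $\Omc$, take a fresh name $A_E$ and force it to be equivalent to $E$. Boolean CIs do this unless $E=\exists r.F$. In that case, use the demand $A_E\sqsubseteq\exists r.A_F$ and the implication $r(x,y)\wedge A_F(y)\to A_E(x)$. Add $A_E\sqsubseteq A_F$ for every CI $E\sqsubseteq F$ of $\Omc$.

Take a $(1,k')$-decomposition of $P$ with $O(n)$ non-empty bags, rooted at a node $v_0$ whose bag contains the root $x_{v_0}$ of $P$. Between adjacent disjoint bags, insert a bag with one element from each. Now every node $v\neq v_0$ shares exactly one element $x_v$ with its parent. For each node $v$, take a fresh name $A_v$ and add
\[
P|_{B_v}\wedge\bigwedge_{v'\text{ child of }v}A_{v'}(x_{v'})\ \to\ A_v(x_v).
\]
Let $P_v$ be the restriction of $P$ to the bags at or below $v$, rooted at $x_v$. By induction from the leaves, these implications force $A_v$ wherever $P_v$ holds. They are satisfied if each $A_v$ holds exactly where $P_v$ does. So $N=\bar A_{v_0}$ is as required.
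\end{proof}

{\bf Types.}
A match of a pattern may spread over several bags of a body, so types have to record partial matches. For a finite set $X$ of constants, let $\Phi(X)$ consist of
\begin{itemize}
\item all facts over $X$ that use $\top$ or a symbol from $\Sigma$ or $\Theta$, and
\item all sentences obtained by restricting a pattern to a subset of its variables, replacing some of these by constants from $X$, and quantifying the others existentially.
\end{itemize}
Each pattern contributes at most $(|X|+2)^w$ sentences, itself among them. Hence $|\Phi(X)|=O(n)$ for $|X|\leq k$.

For $t\subseteq\Phi(X)$, let $\Dmc_t$ be the database that has the elements of $X$ and the atoms of all sentences in $t$, with fresh constants for the quantified variables of each sentence. We call $t$ an \emph{$X$-type} if
\begin{enumerate}
\item[(t1)] every sentence of $\Phi(X)$ that is true in $\Dmc_t$ belongs to $t$,
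\item[(t2)] $t$ contains no pattern, and
\item[(t3)] the Boolean CIs of $\Theta$ hold in $\Dmc_t$ at all elements of $X$.
\end{enumerate}
These conditions can be checked in polynomial time. Two types \emph{agree on $Y$} if they contain the same sentences from $\Phi(Y)$.

For any map $f:X'\to X$, the \emph{pullback} $t'=\{\varphi\in\Phi(X')\mid f(\varphi)\in t\}$ of an $X$-type $t$ is an $X'$-type. Here (t1) holds because $f$ extends to a homomorphism from $\Dmc_{t'}$ to $\Dmc_t$, and (t2) and (t3) are inherited. In the same way, every map $g$ from $X$ into a model $\Imc$ of $\Theta$ yields an $X$-type
\[
\tp_\Imc(g)=\{\varphi\in\Phi(X)\mid\Imc\models g(\varphi)\}.
\]
Neither $f$ nor $g$ has to be injective.

Demands are handled by type elimination. Fix two constants $c,d$. Given a set $G$ of $\{c\}$-types, call an $X$-type \emph{good} if its pullbacks along all maps $\{c\}\to X$ are in $G$. We take the largest $G$ with the following property: if $s\in G$, $A(c)\in s$, and $A\sqsubseteq\exists r.A'$ is a demand, then some good $\{c,d\}$-type agrees with $s$ on $\{c\}$ and contains $r(c,d)$ and $A'(d)$. Deleting violators computes $G$ in time $2^{O(n)}$. The set of $\{c\}$-types realized in models of $\Theta$ has this property, so every $\tp_\Imc(g)$ is good. Pullbacks of good types are good by definition.

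\begin{lemma}\label{lem:glue}
Let each node $v$ in a tree decomposition of a non-empty database carry a good $B_v$-type $t_v$, such that the types of adjacent nodes agree on the intersection of their bags. Then some model of $\Theta$ contains all facts that belong to the $t_v$.
\end{lemma}

\begin{proof}
For each node $v$, fact $A(b)\in t_v$, and demand $A\sqsubseteq\exists r.A'$, attach to $v$ a new node with bag $\{b,b'\}$, where $b'$ is fresh. Give it a good type that agrees with $t_v$ on $\{b\}$ and contains $r(b,b')$ and $A'(b')$. Treat the new nodes in the same way, and so on. Let $\Imc$ be the set of facts that belong to some type in the resulting tree. Agreement along paths gives:
\begin{itemize}
\item[$(\dagger)$] a fact of $\Imc$ whose constants lie in $B_v$ belongs to $t_v$.
\end{itemize}
So $\Imc$ satisfies the Boolean CIs by (t1) and (t3). It satisfies the demands by construction.

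Write $\Dmc_v$ for $\Dmc_{t_v}$, with different fresh constants for different nodes. Suppose that a pattern $\pi$ holds in $\Imc$. Then there are a finite subtree $S$ and a homomorphism $h$ from $\pi$ to $\bigcup_{v\in S}\Dmc_v$. Choose them with $S$ as small as possible. By (t1) and (t2), $S$ has at least two nodes. Let $v$ be a leaf of $S$, let $v'$ be its neighbor in $S$, and put $Y=B_v\cap B_{v'}$. All elements that $\Dmc_v$ shares with the other databases in the union lie in $Y$.

Let $Z$ be the set of variables that $h$ maps to elements of $\Dmc_v$. By (t1) and $(\dagger)$, every fact over $Y$ in the union is in $\Dmc_v$, so $h$ maps $\pi|_Z$ into $\Dmc_v$. In $\pi|_Z$, replace each $z$ with $h(z)\in Y$ by $h(z)$ and quantify the other variables. This sentence from $\Phi(Y)$ is in $t_v$ by (t1), hence in $t_{v'}$. Therefore $\pi|_Z$ has a homomorphism to $\Dmc_{v'}$ that coincides with $h$ on $h^{-1}(Y)$.

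Use this homomorphism on $Z$, and $h$ elsewhere. An atom outside $\pi|_Z$ was mapped into one of the other databases, so its variables from $Z$ lie in $h^{-1}(Y)$ and have not moved. We have thus matched $\pi$ within $S\setminus\{v\}$, a contradiction.
\end{proof}

{\bf Local consistency.}
We can now proceed as in Section~\ref{sec:eli}. For every $X\subseteq\adom(\Dmc)$ with $|X|\leq k$, start with the set $T_X$ of good $X$-types that contain $\Dmc|_X$. Until nothing changes, pick two such sets $X,X'$ and $Y\subseteq X\cap X'$ with $|Y|\leq\ell$, and keep in $T_X$ only the types that agree on $Y$ with a type in $T_{X'}$. There are $O(\|\Dmc\|^k)$ sets with $2^{O(n)}$ types each, so this takes time $2^{O(n)}\cdot\poly(\|\Dmc\|)$. The next lemma thus establishes $(*)$ and completes the proof of Theorem~\ref{thm:tgd}.

\begin{lemma}\label{lem:cons}
On termination, $\Dmc\vdash P(a)$ iff no type in $T_{\{a\}}$ contains $N(a)$.
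\end{lemma}

\begin{proof}
For `if', we maintain databases $\beta_X$ such that
\begin{enumerate}
\item $\beta_X$ has an $(\ell,k)$-decomposition in which $X$ is a bag,
\item $\beta_X$ has a homomorphism to $\Dmc$ that is the identity on $X$, and
\item $\tp_\Imc(g|_X)\in T_X$ for every homomorphism $g$ from $\beta_X$ to a model $\Imc$ of $\Theta$.
\end{enumerate}
Initially, $\beta_X=\Dmc|_X$. In a step for $X,X',Y$, add to $\beta_X$ a copy of $\beta_{X'}$ in which all elements outside $Y$ are fresh. Joining the bag $X$ to the copy of the bag $X'$ preserves Condition~1, and the two homomorphisms combine to give Condition~2. A homomorphism $g$ as in Condition~3 now induces a homomorphism $g':\beta_{X'}\to\Imc$ that coincides with $g$ on $Y$. So $\tp_\Imc(g|_X)$ agrees on $Y$ with $\tp_\Imc(g'|_{X'})\in T_{X'}$ and is kept.

If no type in the final $T_{\{a\}}$ contains $N(a)$, then by Lemma~\ref{lem:normal} the body $\beta_{\{a\}}$, rooted at $a$, witnesses $\Dmc\vdash P(a)$.

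For `only if', let $N(a)\in t\in T_{\{a\}}$. Let $h$ be a homomorphism from a body $\beta$ to $\Dmc$ that maps its root $x$ to $a$. Take an $(\ell,k)$-decomposition of $\beta$ with root bag $\{x\}$, adding this bag if necessary. Starting with $t$ and moving downwards, choose types $s_v\in T_{h(B_v)}$ such that $s_v$ agrees with the type of its parent $v'$ on $h(B_v\cap B_{v'})$. This is possible because the algorithm has terminated.

Let $t_v$ be the pullback of $s_v$ along $h|_{B_v}$. The $t_v$ satisfy the hypothesis of Lemma~\ref{lem:glue}, and together they contain $N(x)$ and all facts of $\beta$. So some model of $\Theta$ contains $\beta\cup\{N(x)\}$. By Lemma~\ref{lem:normal}, $\beta\to P$ is not valid.
\end{proof}

\section{Conclusion}

For both target languages, ontology relaxing approximation amounts to one round of the chase, and local consistency computes the relevant part of that round. The proof also shows what each restriction on TGDs is used for. A single frontier variable allows rules to be composed by contraction and gluing. Bounded treewidth of bodies makes the consistency test polynomial in the data. Bounded blocks in heads keep the number of types single exponential.

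\appendix

\section{Proofs for Section 2}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
None of the four operations creates a cycle in a forest. For treewidth $(\ell,k)$, a subdatabase inherits a decomposition. For disjoint union and gluing, join the two decompositions by an edge, in the case of gluing between bags that contain the identified elements.

For contraction, perform the identifications one at a time. Suppose that $x$ and $y$ share a bag, and replace $y$ by $x$ in all bags. The subtrees of $x$ and of $y$ intersect, so their union is a subtree, and every tree edge between two of its nodes belongs to one of the two. Thus adjacent bags that both meet $\{x,y\}$ already shared $x$ or $y$. Neither bags nor overlaps grow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chase}]
By induction, each database reached from $\Dmc$ has a homomorphism to every model of $\Dmc$ and $R$ that is the identity on $\adom(\Dmc)$. This gives `if'. Conversely, suppose that no rule $\beta\to\bot$ from $R$ ever applies. Take a sequence in which every possible application is eventually carried out. Its union is a model of $\Dmc$ and $R$, and a match of $q(\bar a)$ in the union is present after finitely many steps.
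\end{proof}

\end{document}
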